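\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{{\rm var}}
\newcommand{\GP}{{\rm GP}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\pto}{\rightsquigarrow}

\title[Posterior consistency for Gaussian process RDD]{A short proof of posterior consistency for Gaussian process regression discontinuity designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a regression discontinuity design, the treatment effect is the jump of a regression function at a known threshold. Tao, Wang and Ruppert model the continuous part of this function by a Gaussian process, and state that the posterior for the continuous part, the jump and the error variances is almost surely consistent. We give a short direct proof that uses no sieve, no entropy bound for a function class and no general consistency theorem. It needs only a Lipschitz kernel, and no tail condition on any prior. The original statement does not say how the true function is related to the prior, and we show that it is false if the true function is only assumed to lie in the prior's support. We prove it for almost every function generated by the model, for every function in the reproducing kernel Hilbert space, and for all admissible values of the other parameters. For the squared exponential kernel and a design density bounded below near the threshold, every Lipschitz function is covered.
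\end{abstract}

\maketitle

\section{Introduction}

In the sharp regression discontinuity design (RDD) of \citet{TC}, a unit is treated exactly when its running variable passes a threshold. If the mean potential outcomes are continuous, the treatment effect at the threshold equals the jump of the regression function there \citep{HTV}. \citet{TWR} study a population made up of known sub-populations. In each one they write the regression function as a Gaussian process plus a step. Their Theorem~1 states that the posterior concentrates almost surely at the true functions, treatment effects and error variances.

In this paper we give a simpler proof, based on two observations. First, an event that is exponentially unlikely when the parameter is drawn from the prior has vanishing posterior probability. Hoeffding's inequality for two bounded averages then gives consistency for the variances and the regression function. Second, given the variances, the likelihood of the treatment effect is a Gaussian curve centered at a generalized least squares estimator. A Pythagorean identity shows that the weights of these estimators are governed by three real numbers, and this makes the estimators converge uniformly in the variances.

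The statement in \citet{TWR} leaves two requirements implicit: the design must identify the jump, and the true function must be related to the Gaussian process. It is false without them. For the first we use a condition that is necessary, and that holds whenever the running variable has support $[-1,1]$. For the second we follow their generative model, in which the true function is a path of the process. The other natural reading, that the true function is an arbitrary point of the prior's support, admits a counterexample. Under that reading we still prove consistency for the variances and the regression function, and we give a necessary and sufficient condition for the rest.

We review earlier work next. Section~\ref{sec:model} states the results and derives the conditional posterior of the treatment effect, and Section~\ref{sec:disc} concludes. Appendix~\ref{app:proofs} contains the entire proof of the theorem. Appendix~\ref{app:extra} proves three propositions about its scope, none of which is used in that proof.

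\subsection{Background and literature review}

\citet{Doob} proved consistency at almost every parameter in an identifiable model. His theorem says nothing about a prescribed treatment effect or variance. Consistency at a prescribed parameter is usually obtained by the testing method of \citet{Schwartz}, which \citet{GR} and \citet{CS} developed for Gaussian process priors. For RDD, \citet{Branson} study consistency with independent processes on the two sides of the threshold, so that no process has to be separated from a step.

The closest work, and the only earlier argument we know for the present theorem, is that of \citet{TWR}, who follow \citet{CS}. It combines a general consistency theorem, a sieve of differentiable functions, the entropy of that sieve, a tail bound for the derivative of the process, and six families of tests. None of these is needed here.

Our tools are classical. Lemma~\ref{lem:transfer} is the numerator and denominator argument of \citet{Schwartz} and \citet{Barron}, applied to events that involve both the parameter and the data; see also \citet{CR}. \citet{Kleijn} develops the use of error probabilities averaged over the prior. Estimating a variance from differences of neighboring responses is as in \citet{Rice84}. The link between estimability of a regression coefficient and the reproducing kernel Hilbert space (RKHS) goes back to \citet{Parzen}. Lemma~\ref{lem:weights} ends with the usual chaining argument \citep{Dudley}, which we write out. Our counterexample is in the spirit of \citet{DF} and of the bias of partial splines found by \citet{Rice86}.

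\section{Model and methodology}\label{sec:model}

There are $J$ sub-populations, with $J$ fixed. In the $j$th we observe a running variable $Z_{ij}$ and an outcome $Y_{ij}$ for $i=1,\dots,n_j$. Put $t(z)=1_{\{z\ge0\}}$, so that $T_{ij}=t(Z_{ij})$ indicates treatment. Limits are taken as $\min_j n_j\to\infty$.

\subsection{Model}

The consistency theorem of \citet{TWR} concerns the model
\begin{equation}\label{eq:model}
\begin{gathered}
f_j\sim\GP(g,K_j),\qquad \delta_j\sim P_\delta,\qquad \sigma_{+j}\sim\nu_+,\qquad\sigma_{-j}\sim\nu_-,\\
Z_{ij}\sim P_Z,\qquad \xi_{ij}\sim N(0,1),\qquad
Y_{ij}=f_j(Z_{ij})+\delta_jT_{ij}+\sigma_j(Z_{ij})\,\xi_{ij}.
\end{gathered}
\end{equation}
All draws are independent, $\nu_\pm$ are distributions on $(0,\infty)$, and $\sigma_j(z)$ equals $\sigma_{+j}$ for $z\ge0$ and $\sigma_{-j}$ for $z<0$. The regression function is $m_j=f_j+\delta_jt$. A subscript $0$ marks a true value, $P_{\theta_0}$ is the true law of the data, and $\Pi$ is the prior. Let
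\[
d_{P_Z}(f,f')=\inf\{\epsilon>0:P_Z(|f-f'|>\epsilon)<\epsilon\},
\]
and let $U_\epsilon$ be the set of parameters such that, for all $j$ and both signs,
\[
d_{P_Z}(f_j,f_{j0})<\epsilon,\qquad|\sigma_{\pm j}/\sigma_{\pm j0}-1|<\epsilon,\qquad|\delta_j-\delta_{j0}|<\epsilon .
\]

Write $H_j$ for the RKHS of $K_j$ and $\overline H_j$ for its closure in $C[-1,1]$. We use two standard facts. A centered Gaussian process with Lipschitz kernel has a continuous version, by Kolmogorov's criterion. The support of its law in $C[-1,1]$ is the closure of its RKHS \citep[Lemma~5.1]{VZ}.

\begin{theorem}[Posterior Consistency]\label{thm:main}
Assume the following for every $j$.
\begin{enumerate}
\item\label{a:design} $P_Z$ is a continuous distribution on $[-1,1]$ with $0<P_Z([0,1])<1$, and no function in $H_j$ equals $t$ almost everywhere under $P_Z$.
\item\label{a:kernel} The mean $g$ is continuous, the kernel $K_j$ is Lipschitz, and both are known.
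\item\label{a:prior} The values $\sigma_{+j0},\sigma_{-j0},\delta_{j0}$ lie in the supports of $\nu_+,\nu_-,P_\delta$ respectively.
\end{enumerate}
There are linear spaces $\mathcal F_j$, depending only on $K_j$ and $P_Z$, which satisfy $H_j\subset\mathcal F_j\subset\overline H_j$ and have probability one under $\GP(0,K_j)$, with the following property. If $f_{j0}-g\in\mathcal F_j$ for all $j$, then for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\Pi(U_\epsilon^C\mid\bY,\bZ)\to0\qquad\text{a.s. }[P_{\theta_0}].
\end{equation}
If only $f_{j0}-g\in\overline H_j$, the posterior is still almost surely consistent for $\sigma_{+j}$, for $\sigma_{-j}$, and for $m_j$ in the distance $d_{P_Z}$.
\end{theorem}

Assumptions~\ref{a:kernel} and~\ref{a:prior} are weaker than those of \citet{TWR}, who require $g\in C^1$, $K_j\in C^4$ and a sub-exponential $P_\delta$. Functions in $H_j$ are continuous. Hence a continuous $P_Z$ satisfies Assumption~\ref{a:design}, for every kernel, as soon as it charges $(-a,0)$ and $(0,a)$ for all $a>0$. The two identifiability requirements in that assumption cannot be dropped. If one side of the threshold has no mass, the prior on its variance is never updated. The other requirement is treated in Lemma~\ref{lem:id} below.

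The argument of \citet{TWR} requires positive prior mass on uniform neighborhoods of $f_{j0}$, that is, $f_{j0}-g\in\overline H_j$. This is not enough for \eqref{eq:main}.

\begin{proposition}\label{prop:counter}
Let $J=1$, $g=0$ and $P_\delta=N(0,1)$. Let $P_Z$ be uniform and let $\nu_\pm$ be point masses at $1$. Take $f_0(z)=e^z$, $\delta_0=0$ and $\sigma_{\pm0}=1$. There is an infinitely differentiable kernel with $\overline H=C[-1,1]$ for which \eqref{eq:main} fails, even in probability.
\end{proposition}

This example meets every hypothesis printed in their theorem. In their Type~II error bound, the tests for $f$ use only untreated units, and alternatives in $\delta$ are examined only with $f=f_0$. That leaves out a wrong value of $\delta$ offset by a steep change in $f$ just after the threshold. For the kernel they use in practice, however, $\mathcal F_j$ is large.

\begin{proposition}\label{prop:se}
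Let $K_j(z,z')=s^2\exp\{-(z-z')^2/(2\ell^2)\}$ with $s,\ell>0$. Suppose $P_Z$ is continuous and has a density bounded away from zero near $0$. Then $\mathcal F_j$ contains every Lipschitz function.
\end{proposition}

\subsection{Posterior distribution of $\delta$}\label{sec:post}

The posterior in \eqref{eq:model} is a product over $j$. By a union bound it suffices to treat one sub-population, so we drop $j$. Subtracting $g(Z_i)+\delta_0T_i$ from $Y_i$ and translating the priors, we also take $g=0$ and $\delta_0=0$.

Write $\sigma=(\sigma_-,\sigma_+)$ and $\theta=(f,\delta,\sigma)$, and let $D_n$ denote the first $n$ observations. Let $\bT=(T_i)_{i\le n}$, $h(\bZ)=(h(Z_i))_{i\le n}$, and $S_r=[1/r,r]^2$ for integers $r\ge2$. Integrating out $f$ gives $\bY\mid\bZ,\delta,\sigma\sim N(\delta\bT,\Lambda_{n,\sigma})$, where
\[
\Lambda_{n,\sigma}=\big(K(Z_i,Z_{i'})\big)_{i,i'\le n}+{\rm diag}\big(\sigma(Z_i)^2\big)_{i\le n}.
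\]
We only consider $n$ large enough that $\bT\ne0$, and define
\[
v_{n,\sigma}=(\bT^\top\Lambda_{n,\sigma}^{-1}\bT)^{-1},\qquad
w_{n,\sigma}=v_{n,\sigma}\Lambda_{n,\sigma}^{-1}\bT,\qquad
\hat\delta_{n,\sigma}=w_{n,\sigma}^\top\bY .
\]
Completing the square in $\delta$ yields
\begin{equation}\label{eq:post}
\Pi(d\delta\mid\sigma,D_n)\propto\exp\Big\{-\frac{(\delta-\hat\delta_{n,\sigma})^2}{2v_{n,\sigma}}\Big\}P_\delta(d\delta).
\end{equation}
Note that $w_{n,\sigma}^\top\bT=1$ and $w_{n,\sigma}^\top\Lambda_{n,\sigma}w_{n,\sigma}=v_{n,\sigma}$. The reproducing property and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:rkhs}
|w_{n,\sigma}^\top h(\bZ)|\le\|h\|_H\sqrt{v_{n,\sigma}},\qquad h\in H.
\end{equation}

\begin{lemma}\label{lem:id}
Under Assumptions~\ref{a:design} and~\ref{a:kernel}, almost surely $\sup_{\sigma\in S_r}v_{n,\sigma}\to0$ for all $r$. If instead $t$ equals some $h\in H$ almost everywhere, then $v_{n,\sigma}\ge\|h\|_H^{-2}$ almost surely.
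\end{lemma}

In the second case, with $\sigma$ known and $P_\delta$ normal, the posterior of $\delta$ is normal with variance bounded away from zero, so \eqref{eq:main} fails.

The space in Theorem~\ref{thm:main} consists of the functions that cause no bias in the limit:
\begin{equation}\label{eq:F}
\mathcal F=\Big\{h\in\overline H:\ \sup_{\sigma\in S_r}|w_{n,\sigma}^\top h(\bZ)|\to0\text{ almost surely, for every }r\Big\}.
\end{equation}
This bias is the only obstruction to consistency. For a measurable function $G_n$ of $(\theta,D_n)$, write $G_n\pto0$ if $\Pi(|G_n|>\eta\mid D_n)\to0$ a.s.\ $[P_{\theta_0}]$ for every $\eta>0$. This is convergence in posterior probability along almost every data sequence, so the usual rules for sums and continuous maps apply.

\begin{proposition}\label{prop:iff}
Suppose that Assumptions~\ref{a:design}--\ref{a:prior} hold, that $f_0\in\overline H$, and that $\delta_0$ is interior to the support of $P_\delta$. Then \eqref{eq:main} holds for all $\epsilon>0$ if and only if $w_{n,\sigma}^\top f_0(\bZ)\pto0$.
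\end{proposition}

\section{Discussion}\label{sec:disc}

The proof treats two questions separately. The variances and the regression function are global features, and exponential bounds handle them at every point of the prior's support. These bounds are applied to one parameter value at a time and then averaged over the prior, which is why no sieve appears. The treatment effect is a local feature, and a steep continuous function can imitate it on all but a small fraction of the sample. For this parameter we use the exact formula \eqref{eq:post} in place of tests.

As in the theorem of \citet{TWR}, the mean and the kernels are fixed. It would be useful to extend the argument to priors on the kernel parameters, and to find which other kernels satisfy the conclusion of Proposition~\ref{prop:se}.

\appendix

\section{Proofs}\label{app:proofs}

We keep the reductions of Section~\ref{sec:post}. We use Hoeffding's inequality in the following form: a sum of at most $n$ independent $[0,1]$-valued variables differs from its mean by more than $n\eta$ with probability at most $2e^{-2n\eta^2}$.

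\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The last assertion of the theorem is Lemma~\ref{lem:global} below.

The set $\mathcal F$ in \eqref{eq:F} is a linear space. It contains $H$ by \eqref{eq:rkhs} and Lemma~\ref{lem:id}. It has probability one under $\GP(0,K)$ by Lemma~\ref{lem:weights} below, applied to $X_i=f(Z_i)$ with $f\sim\GP(0,K)$, and Fubini's theorem.

Let $f_0\in\mathcal F$, and choose $r$ with $\sigma_0$ interior to $S_r$. Lemma~\ref{lem:weights} applied to the errors $X_i=\sigma_0(Z_i)\xi_i$, together with \eqref{eq:F}, gives $\sup_{\sigma\in S_r}|\hat\delta_{n,\sigma}|\to0$ almost surely. Whenever $|\hat\delta_{n,\sigma}|\le\eta$, formula \eqref{eq:post} gives
\begin{equation}\label{eq:tail}
\Pi(|\delta|\ge4\eta\mid\sigma,D_n)\le
\frac{e^{-9\eta^2/(2v_{n,\sigma})}}{e^{-4\eta^2/(2v_{n,\sigma})}\,P_\delta(|\delta|<\eta)} .
\end{equation}
By Lemma~\ref{lem:id}, the right side tends to zero uniformly on $S_r$. By Lemma~\ref{lem:global}, $\Pi(\sigma\notin S_r\mid D_n)\to0$. Hence $\delta\pto0$. Finally, $f-f_0=(m-m_0)-\delta t$, so
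\[
d_{P_Z}(f,f_0)\le d_{P_Z}(m,m_0)+|\delta|\pto0 .
\]
Together with the consistency of $\sigma$, this proves \eqref{eq:main}.
\end{proof}

\subsection{Lemmas}

Assumptions~\ref{a:design}--\ref{a:prior} are in force. Let $Q$ be the joint law of $\theta\sim\Pi$ and data generated from $\theta$. Call $G_n=G_n(\theta,D_n)$ \emph{negligible} if for every $\eta>0$ there is $c>0$ with $Q(|G_n|>\eta)=O(e^{-cn})$. Put $u=m-m_0$.

\begin{lemma}\label{lem:transfer}
If $f_0\in\overline H$ and $G_n$ is negligible, then $G_n\pto0$.
\end{lemma}

\begin{proof}
Let $R_n(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$, so that
\[
\Pi(|G_n|>\eta\mid D_n)=\int1_{\{|G_n|>\eta\}}R_n\,d\Pi\Big/\int R_n\,d\Pi .
\]
Under $P_{\theta_0}$ the numerator has mean $Q(|G_n|>\eta)=O(e^{-cn})$. By Markov's inequality and the Borel--Cantelli lemma, it is almost surely below $e^{-cn/2}$ for large $n$.

With $u,\sigma,\sigma_0$ evaluated at $Z_i$, the $i$th term of $\log R_n$ is
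\[
\log(\sigma_0/\sigma)+\xi_i^2/2-(\sigma_0\xi_i-u)^2/(2\sigma^2).
\]
This is a quadratic in $\xi_i$ whose coefficients tend to zero, uniformly in $Z_i$, as $\|f-f_0\|_\infty+|\delta|+|\sigma-\sigma_0|\to0$. It is therefore at least $-c(1+\xi_i^2)/10$ on a neighborhood $V$ of $\theta_0$, and $\Pi(V)>0$. By the strong law, the denominator is almost surely at least $\Pi(V)e^{-cn/4}$ for large $n$.
\end{proof}

\begin{lemma}\label{lem:global}
If $f_0\in\overline H$, then $|\sigma-\sigma_0|\pto0$ and $d_{P_Z}(m,m_0)\pto0$.
\end{lemma}

\begin{proof}
Fix a side $I=[-1,0)$ or $I=[0,1]$. Let $p=P_Z(I)>0$, and let $s$ and $s_0$ be the values of $\sigma$ and $\sigma_0$ on $I$. For $\xi\sim N(0,1)$ put
\[
\psi(a,s)=\E e^{-(a+s\xi)^2/2}=(1+s^2)^{-1/2}\exp\Big\{-\frac{a^2}{2(1+s^2)}\Big\}.
\]
The difference $\psi(0,s)-\psi(a,s)$ increases with $|a|$ and lies in $[0,a^2/2]$.

\emph{The variance.} Sort those $Z_1,\dots,Z_n$ that lie in $I$, and group them into $N$ disjoint pairs $(i,i')$ of neighbors, leaving out at most one. Then $N/n\to p/2$ almost surely. Summing over the pairs, define
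\[
A_n=\frac1n\sum e^{-(Y_i-Y_{i'})^2/4},\qquad
\Delta_n(f)=\frac1n\sum\big(f(Z_i)-f(Z_{i'})\big)^2 .
\]
Given $\theta$ and $\bZ$, the terms of $A_n$ are independent, with means $\psi\big((f(Z_i)-f(Z_{i'}))/\sqrt2,s\big)$. So, outside an event of conditional probability at most $2e^{-2n\eta^2}$,
\begin{equation}\label{eq:pairs}
|A_n-(N/n)\psi(0,s)|\le\eta+\Delta_n(f).
\end{equation}

Since $K$ is Lipschitz, $\var(f(z)-f(z'))\le L|z-z'|$ under the prior, for some $L>0$. The gaps $|Z_i-Z_{i'}|$ sum to at most one. Given $\bZ$, the variable $n\Delta_n(f)/L$ is thus a combination of squared standard normal variables, with nonnegative weights of sum at most one. By convexity, $\E e^{n\Delta_n(f)/(4L)}\le\E e^{\xi^2/4}=\sqrt2$. Hence $\Delta_n(f)$ is negligible, and \eqref{eq:pairs} and Lemma~\ref{lem:transfer} give
\[
A_n-(N/n)\psi(0,s)\pto0 .
\]
At the true parameter $\Delta_n(f_0)\to0$, because $f_0$ is uniformly continuous and at most $1/a$ gaps exceed any $a>0$. So \eqref{eq:pairs} and the Borel--Cantelli lemma give $A_n-(N/n)\psi(0,s_0)\to0$ a.s.\ $[P_{\theta_0}]$. Subtracting, $\psi(0,s)-\psi(0,s_0)\pto0$, and therefore $s-s_0\pto0$.

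\emph{The regression function.} Let
\[
B_n=\frac1n\sum_{i\le n}1_{\{Z_i\in I\}}e^{-(Y_i-m_0(Z_i))^2/2}.
\]
Given $\theta$, its terms are i.i.d.\ with mean $\int_I\psi(u,s)\,dP_Z$. Hoeffding's inequality and Lemma~\ref{lem:transfer} give $B_n-\int_I\psi(u,s)\,dP_Z\pto0$. The strong law gives $B_n\to p\,\psi(0,s_0)$ a.s.\ $[P_{\theta_0}]$. Since $s-s_0\pto0$, it follows that
\[
\big\{\psi(0,s)-\psi(\eta,s)\big\}\,P_Z\big(I\cap\{|u|>\eta\}\big)
\le\int_I\big\{\psi(0,s)-\psi(u,s)\big\}\,dP_Z\pto0 .
\]
The first factor tends in posterior probability to a positive constant. Adding the two sides of the threshold, we get $P_Z(|u|>\eta)\pto0$ for every $\eta>0$, as required.
\end{proof}

\begin{lemma}\label{lem:weights}
Fix $r$ and a sequence $(Z_i)$ for which $\sup_{\sigma\in S_r}v_{n,\sigma}\to0$. Let either $X_i=f(Z_i)$ with $f\sim\GP(0,K)$, or $X_i=\sigma_0(Z_i)\xi_i$. Then $\sup_{\sigma\in S_r}|w_{n,\sigma}^\top X|\to0$ almost surely.
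\end{lemma}

\begin{proof}
Pad vectors with zeros, and put $\|w\|_\sigma^2=w^\top\Lambda_{n,\sigma}w$ for $w\in\mathbb R^n$. For $\sigma\in S_r$ these norms are within a factor $r$ of $\|\cdot\|=\|\cdot\|_{(1,1)}$. In particular $\|w_{n,\sigma}\|^2\le r^2v_{n,\sigma}$, which is bounded and tends to zero uniformly on $S_r$. Below, $C$ denotes constants that do not depend on $n$, $\sigma$ or $w$. For both choices of $X$, the variable $w^\top X$ is centered normal with variance at most $C\|w\|^2$.

If $w\in\mathbb R^n$ and $w^\top\bT=1$, then $w^\top\Lambda_{n,\sigma}w_{n,\sigma}=v_{n,\sigma}$. This gives the Pythagorean identity $\|w-w_{n,\sigma}\|_\sigma^2=\|w\|_\sigma^2-v_{n,\sigma}$. Hence, for $n\le n'$ and $\sigma,\sigma'\in S_r$,
\begin{equation}\label{eq:pyth}
\|w_{n,\sigma}-w_{n',\sigma'}\|_{\sigma'}^2
=\|w_{n,\sigma}\|_{\sigma'}^2-v_{n',\sigma'}
\le|v_{n,\sigma}-v_{n',\sigma'}|+C|\sigma-\sigma'|,
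\end{equation}
where we used $\big|\|w\|_{\sigma'}^2-\|w\|_\sigma^2\big|\le2r|\sigma-\sigma'|\,\|w\|^2$.

Let $W$ be the countable set consisting of $0$ and all $w_{n,\sigma}$ with $\sigma\in S_r$ rational. The points $(\sigma,v_{n,\sigma})$ lie in a bounded subset of $\mathbb R^3$. Cutting it into cubes of side a small multiple of $4^{-k}$, we obtain from \eqref{eq:pyth} a $2^{-k}$-net $W_k\subset W$ for $\|\cdot\|$ with $O(64^k)$ points. Add to $W_k$ the point $0$, the earlier nets, and the first $k$ points of an enumeration of $W$. The size bound is unchanged, and now $W_k$ increases to $W$.

Since $\sum_k64^{2k}e^{-k^2/(2C)}<\infty$, the normal tail bound and the Borel--Cantelli lemma show that, almost surely, for all large $k$,
\[
|(w-w')^\top X|\le k\,\|w-w'\|\qquad\text{for all }w,w'\in W_k .
\]
Take such a $k$, and $w\in W$ with $\|w\|\le2^{-k}$. Put $w^{(k)}=0$, and for $l>k$ let $w^{(l)}$ be a point of $W_l$ nearest to $w$. Then $w^{(l)}=w$ for large $l$, and $\|w^{(l)}-w^{(l-1)}\|\le3\cdot2^{-l}$. Telescoping gives $|w^\top X|\le\sum_{l>k}3l\,2^{-l}$, which tends to zero as $k\to\infty$. This proves the claim with the supremum taken over rational $\sigma$. That supremum is the full one, because $w_{n,\sigma}$ is continuous in $\sigma$.
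\end{proof}

\subsection{Identifiability}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Write $\Lambda_n$ and $v_n$ for the values at $\sigma=(1,1)$. On $S_r$ we have $\Lambda_{n,\sigma}\preceq r^2\Lambda_n$, so $v_{n,\sigma}\le r^2v_n$. Put $a=\Lambda_n^{-1}\bT$ and $h_n=\sum_{i\le n}a_iK(Z_i,\cdot)$. Then $a_i=T_i-h_n(Z_i)$, and so
\begin{equation}\label{eq:info}
1/v_n=a^\top\Lambda_na=\|h_n\|_H^2+\sum_{i\le n}(t-h_n)^2(Z_i).
\end{equation}
Work on the almost sure event that the empirical law of the $Z_i$ converges weakly to $P_Z$. Suppose $1/v_n$ is bounded along a subsequence. Along a further subsequence, $h_n$ converges weakly in $H$, hence pointwise, to some $h\in H$. Fatou's lemma gives $\sum_{i\ge1}(t-h)^2(Z_i)<\infty$. The function $(t-h)^2$ is bounded, and continuous off the $P_Z$-null set $\{0\}$. Therefore
\[
\int(t-h)^2\,dP_Z=\lim_n\frac1n\sum_{i\le n}(t-h)^2(Z_i)=0,
\]
contrary to Assumption~\ref{a:design}. Thus $v_n\to0$. For the second assertion, $h(\bZ)=\bT$ almost surely, so the left side of \eqref{eq:rkhs} equals one.
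\end{proof}

\section{Additional results}\label{app:extra}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We first construct finite-dimensional spaces of polynomials $\{0\}=E_0\subset E_1\subset\cdots$ with $z^{k-1}\in E_k$. We require that, in the $L^2(P_Z)$ projection of $f_0$ on $E_k\oplus\mathbb Rt$, the coefficient $\beta_k$ of $t$ exceeds $1/2$ for $k\ge1$.

Given $E_{k-1}$, let $E'=E_{k-1}+\mathbb Rz^{k-1}$. A basis of $E'$, together with $f_0-t$ and $t$, is linearly independent in $L^2(P_Z)$, because $f_0$ is not a polynomial and $t$ has a jump. When $f_0$ is regressed on these functions, the coefficient of $t$ is $1$. Least squares coefficients depend continuously on linearly independent regressors. So we can replace $f_0-t$ by a polynomial $q$ close to it in $L^2(P_Z)$ and keep this coefficient above $1/2$. Set $E_k=E'+\mathbb Rq$.

Let $\kappa_k(z,z')=\sum_\phi\phi(z)\phi(z')$, summed over a basis of $E_k$. We take $K=\sum_ka_k\kappa_k$, with $a_k>0$ chosen inductively. For any kernel $\kappa$, the posterior of $\delta$ is normal with mean
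\[
\mu_n(\kappa)=\bT^\top\big\{(\kappa(Z_i,Z_{i'}))_{i,i'\le n}+\bT\bT^\top+I_n\big\}^{-1}\bY .
\]
With the kernel $K^{(k)}=\sum_{l\le k}a_l\kappa_l$, the model is a linear regression on $E_k\oplus\mathbb Rt$ with a nondegenerate prior $N(0,\Sigma)$. If $\mathbf X$ is its design matrix, the posterior mean is $(\Sigma^{-1}+\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\bY$. The strong law thus gives $\mu_n(K^{(k)})\to\beta_k$ almost surely. Choose $n_k\ge k$ such that
\begin{equation}\label{eq:bad}
P_{\theta_0}\big(\mu_{n_k}(\kappa)>1/2\big)>1/2
\end{equation}
holds for $\kappa=K^{(k)}$. By continuity of $\mu_{n_k}$ and Fatou's lemma, there is $\rho_k>0$ such that \eqref{eq:bad} holds for every covariance kernel with $\|\kappa-K^{(k)}\|_\infty\le\rho_k$. At stage $l$, choose $a_l>0$ with
\[
a_l\|\kappa_l\|_{C^l}\le2^{-l}\min(1,\rho_1,\dots,\rho_{l-1}).
\]
Then $K$ is infinitely differentiable and satisfies \eqref{eq:bad} for every $k$. So for every $k$ we have $\Pi(\delta>1/2\mid D_{n_k})>1/2$ with probability greater than $1/2$, although $\delta_0=0$. Finally, $K-a_k\kappa_k$ is a covariance kernel, so $H\supset E_k$. Thus $H$ contains all polynomials, and $\overline H=C[-1,1]$.
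\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:se}]
Let $\gamma(z)=e^{-z^2/(2\ell^2)}$. Expanding $e^{zz'/\ell^2}$ shows that $H$ consists of the functions
\begin{equation}\label{eq:seH}
h(z)=s\,\gamma(z)\sum_{l\ge0}\frac{c_lz^l}{\ell^l\sqrt{l!}},\qquad\|h\|_H^2=\sum_lc_l^2<\infty .
\end{equation}
Put $k=\lceil\log n\rceil$. We first show that $v_n=O(k^{4/3}/n)$ almost surely.

The function $h_n$ in \eqref{eq:info} has $\|h_n\|_H^2\le1/v_n\le n$. By \eqref{eq:seH} it is entire, and is $O(\sqrt n)$ on the complex disc of radius $e$. By Cauchy's estimates, its Taylor polynomial $P$ of degree $k$ is within $O(n^{-1/2})$ of it on $[-1,1]$. Let the density of $P_Z$ be bounded below on $[-a,a]$, and let $M=\max_{[-a,a]}|P|$. The inequalities of Markov and Bernstein give $|P'|\le k^2M/a$ on $[-a,a]$ and $|P'|\le2kM/a$ on $[-a/2,a/2]$. For large $n$ there are two cases.
\begin{itemize}
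\item If $M\ge k^{1/3}$, then $|P|\ge M/2$ on a subinterval of $[-a,a]$ of length $a/(2k^2)$. There $|t-h_n|\ge k^{1/3}/4$.
\item If $M<k^{1/3}$, then $|P(z)-P(0)|\le1/4$ for $|z|\le ak^{-4/3}/8$. Since $P(0)$ is at distance at least $1/2$ from $0$ or from $1$, we have $|t-h_n|\ge1/5$ on one half of this interval.
\end{itemize}
The empirical distribution function of the $Z_i$ has uniform error $o(n^{-1/4})$ almost surely. So in either case the number of $Z_i$ in the interval is at least a constant times $n$ times its length. Then \eqref{eq:info} gives $1/v_n\ge cnk^{-4/3}$ for some $c>0$.

Now let $\phi$ be Lipschitz and $d=\lceil k^{3/4}\rceil$. By Jackson's theorem there is a polynomial $R$ of degree at most $d$ with $\|\phi/\gamma-R\|_\infty=O(1/d)$. These polynomials are uniformly bounded on $[-1,1]$, so their coefficients are at most $e^{O(d)}$ in absolute value. By \eqref{eq:seH}, $\gamma R\in H$ and $\|\gamma R\|_H\le e^{O(d\log d)}=n^{o(1)}$. In particular $\phi\in\overline H$. On $S_r$ the Euclidean norm of $w_{n,\sigma}$ is at most $r\sqrt{v_{n,\sigma}}$, and $v_{n,\sigma}\le r^2v_n$. With \eqref{eq:rkhs} this gives, uniformly on $S_r$,
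\[
|w_{n,\sigma}^\top\phi(\bZ)|\le\sqrt{v_{n,\sigma}}\,\big(\|\gamma R\|_H+r\sqrt n\,\|\phi-\gamma R\|_\infty\big)=O(k^{2/3-3/4})\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iff}]
Choose $r$ with $\sigma_0$ interior to $S_r$. By Lemmas~\ref{lem:global} and~\ref{lem:weights}, the stated condition is equivalent to $\hat\delta_{n,\sigma}\pto0$. This implies \eqref{eq:main} through \eqref{eq:tail}, as in the proof of Theorem~\ref{thm:main}.

Conversely, suppose $\delta\pto0$. Take $\eta$ so small that $P_\delta$ charges both $(2\eta,3\eta)$ and $(-3\eta,-2\eta)$. If $\hat\delta_{n,\sigma}\ge3\eta$, then $(\hat\delta_{n,\sigma}-\eta)^2-(\hat\delta_{n,\sigma}-2\eta)^2\ge3\eta^2$, so \eqref{eq:post} gives
\[
\Pi(|\delta|<\eta\mid\sigma,D_n)\le e^{-3\eta^2/(2v_{n,\sigma})}\big/P_\delta\big((2\eta,3\eta)\big).
\]
The case $\hat\delta_{n,\sigma}\le-3\eta$ is symmetric. By Lemma~\ref{lem:id},
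\[
\Pi\big(|\hat\delta_{n,\sigma}|\ge3\eta,\ |\delta|<\eta,\ \sigma\in S_r\mid D_n\big)\to0\qquad\text{a.s. }[P_{\theta_0}].
\]
The last two of these three events have posterior probability tending to one. Hence $\hat\delta_{n,\sigma}\pto0$.
\end{proof}

\end{document}
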